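\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\M}{\mathbb{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\db}{\bar\partial}
\newcommand{\Ct}{C^{\mathrm{trop}}}
\newcommand{\Pe}{P_{\mathrm{err}}}
\allowdisplaybreaks

\begin{document}

\title{The Chernoff Exponent of Two Full-Rank Quantum Channels under Indefinite-Causal-Order Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
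\maketitle

\begin{abstract}
Symmetric binary channel discrimination is the two-hypothesis case of quantum channel exclusion. We determine its error exponent for every pair of finite-dimensional channels with positive definite Choi operators, when the $n$ channel uses may be combined by an arbitrary process matrix. The exponent exists as a limit and equals a single-use variational quantity, which we call the tropical Chernoff divergence. Its definition optimizes over functions on the space of complex Choi matrices and involves no regularization. We also prove that the finite-$n$ exponent converges at a polynomial rate. For fixed dimensions and a fixed lower bound on the Choi eigenvalues, the exponent can therefore be approximated by a semidefinite program of size polynomial in the inverse accuracy. Under the same assumptions we determine the entire trade-off between the two error exponents. For any number of arbitrary channels, the tropical Chernoff divergence is an upper bound on the exclusion exponent, and it never exceeds the barycentric bound of Ji, Mishra, Mosonyi, and Wilde. We do not claim tightness for adaptive strategies, for singular Choi operators, or for three or more hypotheses.
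\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter holds a device that implements one of $r$ known quantum channels and may use it $n$ times. In \emph{channel exclusion}, the goal is to name a channel that the device does not implement. For $r=2$ this is the same as identifying the channel, and the exponential decay rate of the optimal error probability is called the \emph{Chernoff exponent}. The uses may be arranged in parallel, adaptively, or through a process matrix, which need not have a definite causal order~\cite{OCB,CDPV}. Strategies of the last kind, which we call \emph{general strategies}~\cite{BMQ}, include the other two kinds, so their exponent limits all three.

\subsection{Literature review}

For two states, the exponent is the quantum Chernoff divergence~\cite{Aud,NS}. For two channels under adaptive strategies, it is known in special cases, including classical~\cite{Hay} and classical-to-quantum channels~\cite{SHW}. At finite $n$, general strategies can outperform adaptive ones~\cite{BMQ}. In the asymmetric Stein regime, Zhu and Wang showed that all three classes have the same rate~\cite{ZW}.

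The study of exclusion exponents began in Ref.~\cite{MNW}. Ji, Mishra, Mosonyi, and Wilde~\cite{JMMW,JMMW2} bounded the adaptive exponent of channel exclusion by a barycentric quantity, the Belavkin--Staszewski radius. For $r=2$, this gave an efficiently computable upper bound on the Chernoff exponent. They also considered strategies without a definite causal order~\cite[Appendix~H]{JMMW}, and Huang and Wilde later extended the barycentric bound to all process matrices~\cite[Theorem~6.5]{HW}. That bound is already loose for channels that prepare noncommuting states. To our knowledge, no exact characterization of the Chernoff exponent of generic quantum channels has been published for any of the three classes. Even the existence of the limit is not a consequence of the usual block argument, because repeating a test and taking a majority vote can halve its exponent.

Several ideas used below come from complex analysis. Eremenko and Sodin~\cite{ES} studied linear relations between holomorphic functions through the limits of their logarithms. Catlin and D'Angelo~\cite{CD} showed that a strict Cauchy--Schwarz inequality makes high powers of a Hermitian form positive. Bergweiler and Eremenko~\cite{BE} characterized the limiting potentials of polynomials with positive coefficients in one variable. We also use Demailly's approximation by Bergman kernels~\cite{Dem} and Richberg's gluing method~\cite{Ric}. In quantum information, analytic discs were recently used to classify additive R\'enyi divergences~\cite{Roy}.

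\subsection{Main results}

An outcome of a strategy has a probability $t_x(J)$ that is a polynomial of degree $n$ in the Choi operator $J$. We evaluate this polynomial at all complex matrices and consider $u_x=\frac1n\ln|t_x|$. This function obeys a normalization condition, a Cauchy--Schwarz inequality, and a mean-value inequality. We call any function with these properties a \emph{potential}. As $n\to\infty$, the identity $\sum_xt_x=1$ turns into the condition that
\begin{equation}\label{eq:intro-bal}
\max\{0,u_1(\tau),\dots,u_r(\tau)\}\text{ is attained at least twice}
\end{equation}
whenever $\tau$ is the Choi matrix of a trace-preserving linear map. The \emph{tropical Chernoff divergence} $\Ct$ is the supremum of $\min_x(-u_x(J_x))$ over potentials satisfying \eqref{eq:intro-bal}, where $J_x$ is the Choi operator of the $x$th channel. Write $\Pe(n)$ for the optimal error probability of general strategies.
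\begin{itemize}
\item For two channels with positive definite Choi operators, we prove that
\begin{equation}
-\frac1n\ln\Pe(n)=\Ct(\ch N_1,\ch N_2)+O(n^{-c}),
\end{equation}
where $c>0$ depends only on the dimensions and on a lower bound on the Choi eigenvalues (Theorem~\ref{thm:main}). This yields a semidefinite program (SDP) for approximating the exponent (Remark~\ref{rem:sdp}).
\item For the same channels and strategies, potentials describe all achievable pairs of error exponents (Theorem~\ref{thm:region}).
\item For any number of arbitrary channels, $\Ct$ bounds the exclusion exponent from above (Proposition~\ref{prop:converse}) and is at most the barycentric bound (Proposition~\ref{prop:compare}).
\end{itemize}
The central step is a lifting theorem (Theorem~\ref{thm:lift}). It turns any pair of potentials that approximately satisfies \eqref{eq:intro-bal} into a strategy, for every large $n$. The difficulty is that positivity and normalization must both hold exactly.

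\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes notation and states three theorems from complex analysis. Section~\ref{sec:pot} introduces potentials. Section~\ref{sec:excl} proves the upper bound, the lifting theorem, and the exact exponents. Section~\ref{sec:concl} concludes. Appendices~\ref{app:dom}--\ref{app:real} prove the three lemmas behind the lifting theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The input and output systems $A$ and $B$ have finite dimensions $d_A\ge1$ and $d_B\ge2$. Let $\M$ be the space of all operators on $AB$, let $M=\dim\M$, and let $\s B$ be its Hilbert--Schmidt unit ball. Put $\tr\tau=\Tr[\tau]/d_A$ and
\begin{equation}
\s A=\{\tau\in\M:\Tr_B\tau=I_A\},\qquad \s K=\{\tau\in\s A:\tau\ge0\},\qquad J_0=I/d_B .
\end{equation}
Thus $\s K$ is the set of Choi operators of channels.

Fix a Hermitian orthonormal basis $E_1,\dots,E_N$ of $\ker\Tr_B$, and put $z_j(\tau)=\Tr[E_j\tau]$. These coordinates identify both $\ker\Tr_B$ and $\s A=J_0+\ker\Tr_B$ with $\CC^N$. The adjoint becomes complex conjugation, and $\s K\subset\RR^N$. If $\tau\ge0$ and $\tr\tau=1$, then $|z(\tau)|\le d_A$.

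We write $z=\xi+iy$ with $\xi,y\in\RR^N$, and $z^2=\sum_jz_j^2$. The set of real points within distance $s$ of $\s K$ is $\s K^s$. A function on $\CC^N$ is \emph{symmetric} if $f(\bar z)=\overline{f(z)}$. Translation by $\zeta\in\CC^N$ extends to the linear map $\tau\mapsto\tau\dotplus\zeta=\tau+(\tr\tau)\zeta$ on $\M$.

We write
\begin{equation}
\tau\prec(\alpha,\beta)\quad\text{if}\quad\begin{bmatrix}\alpha&\tau\\\tau^\dagger&\beta\end{bmatrix}\ge0 .
\end{equation}
This relation is preserved by sums, tensor powers, and completely positive maps, and $FG^\dagger\prec(FF^\dagger,GG^\dagger)$. For $\alpha>0$, we have $\tau\prec(s\alpha,s\alpha)$ whenever $s\ge\|\alpha^{-1/2}\tau\alpha^{-1/2}\|_\infty$. In particular, if $\alpha\ge aI>0$, $Y$ is Hermitian, and $Y'$ is arbitrary, then
\begin{equation}\label{eq:pert}
\alpha+iY+Y'\prec(s\alpha,s\alpha),\qquad s=1+\|Y\|_\infty^2/a^2+\|Y'\|_\infty/a .
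\end{equation}

\subsection{Positive forms}

A \emph{form} is a homogeneous polynomial. A form $f$ of degree $n$ on $\M$ is \emph{positive} if $f(\tau)=\Tr[T\tau^{\otimes n}]$ for some $T\ge0$. Positive forms are closed under products and under composition with completely positive maps. They satisfy
\begin{equation}\label{eq:cs}
|f(\tau)|^2\le f(\alpha)f(\beta)\qquad\text{if }\tau\prec(\alpha,\beta).
\end{equation}
A form is positive if and only if $(F,G)\mapsto f(FG^\dagger)$ is a positive semidefinite kernel. To see this, choose $T$ permutation invariant. Then $f(FG^\dagger)=\Tr[(G^{\otimes n})^\dagger TF^{\otimes n}]$, and the operators $F^{\otimes n}$ span all permutation-invariant operators, including the spectral projections of $T$.

Let $\s F_n$ be the cone of restrictions to $\s A$ of positive forms of degree $n$. Then $\s F_n\s F_m\subseteq\s F_{n+m}$. Since $\tr=1$ on $\s A$, we also have $1\in\s F_n\subseteq\s F_{n+1}$.

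\subsection{Weighted $L^2$ estimates}

We abbreviate plurisubharmonic to psh. For a weight $W$ on $\CC^N$, let
\begin{equation}
\|f\|_W^2=\int_{\CC^N}|f|^2e^{-2W}(1+|z|^2)^{-N-1}\,dz .
\end{equation}
Up to a dimensional constant, $\|f\|_W$ is at most $\sup|f|e^{-W}$. A function $W$ on $\M$ has \emph{degree $n$} if $W(s\tau)=W(\tau)+n\ln|s|$ for all $s\in\CC$. We use the following three results.
\begin{description}[leftmargin=2.8em,style=sameline]
\item[(H)] \emph{H\"ormander}~\cite[Theorem~4.4.2]{Hor}. Let $W$ be psh and locally bounded on $\CC^N$. Let $f$ be smooth, with $\db f$ supported in $\{|z|\le R\}$. There is an entire $h$ with $\|h-f\|_W\le C(N,R)\sup|\db f|e^{-W}$. If $f$ and $W$ are symmetric, then $h$ can be chosen symmetric.
\item[(OT)] \emph{Ohsawa--Takegoshi}~\cite{OT}. Let $W$ be psh of degree $n$ on $\M$, and let $\mathbb L$ be a linear subspace. Every form $h$ of degree $n$ on $\mathbb L$ extends to a form $H$ of degree $n$ on $\M$ with $\int_{\s B}|H|^2e^{-2W}\le C(M)\int_{\s B\cap\mathbb L}|h|^2e^{-2W}$.
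\item[(S)] \emph{Skoda}~\cite[Th\'eor\`eme~1]{Sko}. Let $f,g_1,\dots,g_s$ be holomorphic on $\s B$, with $s\ge2$, and let $j\ge2M$. If $\int_{\s B}|f|^2|g|^{-2j-2}<\infty$, then $f=\sum_ig_if_i$ for holomorphic $f_i$ satisfying $\sum_i\int_{\s B}|f_i|^2|g|^{-2j}\le2\int_{\s B}|f|^2|g|^{-2j-2}$.
\end{description}
Statement (H) is the cited theorem with weight $2W+(N-1)\ln(1+|z|^2)$. Statement (OT) follows by extending one dimension at a time and then taking the homogeneous component of degree $n$.

\section{Potentials and their properties}\label{sec:pot}

A \emph{potential} is a Borel function $u:\M\to[-\infty,\infty)$ with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item \emph{Normalization.} The function $u$ has degree one, and $u\le0$ on $\s K$.
\item \emph{Cauchy--Schwarz inequality.} If $\tau\prec(\alpha,\beta)$, then $2u(\tau)\le u(\alpha)+u(\beta)$.
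\item \emph{Mean-value inequality.} For all $\tau,\tau'\in\M$, $u(\tau)\le\int_0^1u(\tau+e^{2\pi is}\tau')\,ds$.
\end{enumerate}
No semicontinuity is assumed. By (P1) and (P2), a potential is monotone on positive semidefinite operators and satisfies
\begin{equation}\label{eq:upper}
u(\tau)\le\ln(d_B\|\tau\|_\infty).
\end{equation}
The maximum of two potentials is a potential, and so is $\tau\mapsto u(\tau^\dagger)$.

A tuple $(u_1,\dots,u_r)$ of potentials is \emph{$\ve$-balanced} if, with $u_0=0$,
\begin{equation}\label{eq:bal}
u_x\le\max_{x'\in\{0,\dots,r\}\setminus\{x\}}u_{x'}+\ve\quad\text{on }\s A,\qquad x=0,1,\dots,r .
\end{equation}
It is \emph{balanced} if this holds with $\ve=0$, which is \eqref{eq:intro-bal}. For channels $\ch N_{[r]}=(\ch N_1,\dots,\ch N_r)$ with Choi operators $J_1,\dots,J_r$, the \emph{tropical Chernoff divergence} is
\begin{equation}\label{eq:def}
\Ct(\ch N_{[r]})=\sup_{(u_1,\dots,u_r)\text{ balanced}}\ \min_{1\le x\le r}\bigl(-u_x(J_x)\bigr).
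\end{equation}

The barycentric bound follows from the values of potentials on positive operators alone. Let $\widehat D$ denote the Belavkin--Staszewski channel divergence.

\begin{proposition}[Comparison with the barycentric bound]\label{prop:compare}
For all channels $\ch N_{[r]}$,
\begin{equation}
\Ct(\ch N_{[r]})\le\inf_{\ch T}\max_x\widehat D(\ch T\|\ch N_x),
\end{equation}
where the infimum is over channels.
\end{proposition}

\begin{proof}
Fix a balanced tuple and a channel $\ch T$. By (P1) and \eqref{eq:bal}, $u_x(J_{\ch T})=0$ for some $x$. We may assume that the support of $J_{\ch T}$ lies in that of $J_x$, since otherwise $\widehat D(\ch T\|\ch N_x)=\infty$. Put $\beta_0=J_x$ and $\beta_s=J_x^{1/2}(J_x^{-1/2}J_{\ch T}J_x^{-1/2})^sJ_x^{1/2}$ for $s>0$. By (P2), the function $s\mapsto u_x(\beta_s)$ is midpoint convex, and it vanishes at $s=1$. For every positive integer $j$,
\begin{equation}
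-u_x(J_x)\le j\,u_x(\beta_{1+1/j})\le j\ln\|\Tr_B\beta_{1+1/j}\|_\infty .
\end{equation}
Here the second inequality holds because any $\beta\ge0$ with $\Tr_B\beta\le I$ lies below an element of $\s K$. The right-hand side is the geometric R\'enyi channel divergence of order $1+1/j$~\cite{FF}, which tends to $\widehat D(\ch T\|\ch N_x)$~\cite[Section~II]{JMMW}.
\end{proof}

One potential plays a special role, because it is strictly positive on $\s A\setminus\s K$.

\begin{lemma}[The trace-norm potential]\label{lem:phi}
The function $\phi(\tau)=\ln(\|\tau\|_1/d_A)$ is a psh potential that vanishes on $\s K$. There is $c>0$, depending only on the dimensions, such that $\phi(z)\ge c\min\{1,\dist(z,\s K)^2\}$ on $\s A$.
\end{lemma}

\begin{proof}
The logarithm of a norm is psh, and $\|\tau\|_1^2\le\Tr\alpha\,\Tr\beta$ if $\tau\prec(\alpha,\beta)$. Let $\tau\in\s A$ with $\phi(\tau)\le1$. Write $\tau=FG^\dagger$ with $\|F\|_2^2=\|G\|_2^2=\|\tau\|_1$. Then $\|F-G\|_2^2=2(\|\tau\|_1-d_A)$, so $\tau$ is within $O(\sqrt{\phi(\tau)})$ of $FF^\dagger\ge0$. Mixing the Hermitian part of $\tau$ with $J_0$ gives a point of $\s K$ within $O(\sqrt{\phi(\tau)})$ of $\tau$.
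\end{proof}

\section{Channel exclusion under general strategies}\label{sec:excl}

\subsection{Setting}

The device implements $\ch N_x$ with prior probability $p_x>0$. Put $p_{\min}=\min_xp_x$. A \emph{general strategy} with $n$ slots~\cite{BMQ} is a tuple of positive semidefinite operators $T_1,\dots,T_r$ on $(AB)^n$ such that
\begin{equation}\label{eq:tester}
\sum_x\Tr[T_x(\tau_1\otimes\dots\otimes\tau_n)]=1\qquad\forall\,\tau_1,\dots,\tau_n\in\s K .
\end{equation}
Outcome $x$ means that $\ch N_x$ is excluded. The optimal error probability is
\begin{equation}
\Pe(n)=\inf_{T_1,\dots,T_r}\sum_xp_x\Tr[T_xJ_x^{\otimes n}].
\end{equation}
The condition $T_x\ge0$ expresses complete positivity. The still larger class in Ref.~\cite[Appendix~H]{JMMW} drops this condition, and we do not treat it.

\begin{proposition}[Polynomial description of strategies]\label{prop:poly}
The tuples of functions $t_x(\tau)=\Tr[T_x\tau^{\otimes n}]$ on $\s A$ that arise from general strategies are exactly the tuples $t_1,\dots,t_r\in\s F_n$ with $\sum_xt_x=1$.
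\end{proposition}

\begin{proof}
A strategy gives $\sum_xt_x=1$ on $\s K$. The identity extends to $\s A$ because $\s K$ has nonempty interior in $\RR^N$. Conversely, represent each $t_x$ by a permutation-invariant $T_x\ge0$. The left-hand side of \eqref{eq:tester} is then a permutation-invariant multilinear function on the span of $\s A$, with diagonal $(\tr\tau)^n$. By polarization it equals $\prod_i\tr\tau_i$.
\end{proof}

\subsection{Upper bound on the asymptotic error exponent}

For any strategy, the functions
\begin{equation}\label{eq:un}
u_x^{(n)}(\tau)=\tfrac1n\ln\bigl|\Tr[T_x\tau^{\otimes n}]\bigr|
\end{equation}
are potentials, by \eqref{eq:cs} and the subharmonicity of the logarithm of the modulus of a polynomial. The triangle inequality shows that they are $\frac{\ln r}{n}$-balanced.

\begin{proposition}[Tropical upper bound]\label{prop:converse}
For any $r\ge2$ and arbitrary channels $\ch N_{[r]}$,
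\begin{equation}
\limsup_{n\to\infty}-\frac1n\ln\Pe(n)\le\Ct(\ch N_{[r]}).
\end{equation}
\end{proposition}

\begin{proof}
Choose strategies along a subsequence whose exponents tend to the left-hand side, $E$. Let $u_x$ be the pointwise limit superior of \eqref{eq:un} along this subsequence. Properties (P1) and (P2) pass to the limit superior. So does (P3), by \eqref{eq:upper} and Fatou's lemma. The limit superior commutes with finite maxima, so the tuple is balanced. Finally, $u_x(J_x)\le-E$ for every $x$, because $p_x>0$.
\end{proof}

\subsection{Achievability bound on the nonasymptotic error probability}

For two hypotheses, the passage from strategies to potentials can be reversed.

\begin{theorem}[Lifting potentials to strategies]\label{thm:lift}
For each $L\ge1$ there is $C_0\ge1$, depending only on $d_A$, $d_B$, and $L$, with the following property. Let $0<\delta\le1/C_0$, let $(u_1,u_2)$ be $\delta^{C_0}$-balanced, and let $n'\ge\delta^{-C_0}$ be an integer. Then there are $t_1,t_2\in\s F_{n'}$ with $t_1+t_2=1$ and
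\begin{equation}\label{eq:lift}
\frac1{n'}\ln t_x(J)\le\max\{u_x(J),-L\}+C_0\delta
\end{equation}
for $x=1,2$ and every $J\in\s K$ with $J\ge e^{-L}I$.
\end{theorem}

The proof first builds positive polynomials $Q_x$ of size about $e^{nu_x}$ near $\s K$. From these it forms a smooth partition of unity, which (H) makes holomorphic. The correction is small enough to be dominated by $Q_x$, and this gives positivity.

\emph{Parameters.} In this subsection and the appendices, $C$ and $c$ denote large and small positive constants that depend only on $d_A$, $d_B$, and $L$. The symbol $\Lambda$ denotes a bound of the form $\delta^{-C}$. All three may change between occurrences, and $\delta$ is assumed small. Put
\begin{equation}
\vr=\frac{\delta}{100d_B},\qquad\kappa=c\delta,\qquad\Phi(\tau)=(1-\delta)\tau+\delta(\tr\tau)J_0 .
\end{equation}
Choose $\gamma$ as a sufficiently high fixed power of $\delta$. Then choose $\nu,\ve,\ve_1,\ve_2$ in this order, each a sufficiently high fixed power of its predecessor. No $C$ or $\Lambda$ depends on these choices. With $\eta=c\delta\nu^2$, we can thus assume
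\begin{equation}
\Lambda\gamma\ll\kappa,\qquad\Lambda\nu^2\ll\kappa\gamma^2,\qquad C\ve\ll\eta,\qquad\Lambda\ve_1\ll\ve,\qquad C\ve_2/\ve_1^2\ll\ve .
\end{equation}
Let $k\ge1/\ve_2$ be an integer and $n=k^2$. Factors $e^\Lambda$ and fixed powers of $k$ are absorbed into $e^{\ve k}$. Put
\begin{equation}
\s O=\{z\in\CC^N:\dist(z,\s K)<\nu\},\qquad V=\delta n\phi/20 .
\end{equation}
By Lemma~\ref{lem:phi}, if the constants in $\kappa$ and $\eta$ are small enough, then $V\ge0$ on $\s A$ and
\begin{equation}\label{eq:V}
V\ge3\kappa n|y|^2\ \text{ on }\s O,\qquad V\ge5\eta n\ \text{ where }\dist(z,\s K)\ge\nu/2 .
\end{equation}

The first lemma converts an $L^2$ bound on $\s A$ into an operator inequality.

\begin{lemma}[Domination]\label{lem:dom}
Let $h$ be a symmetric entire function on $\CC^N$ for which the norm appearing below is finite.
\begin{enumerate}[label=(\alph*)]
\item For every integer $m\ge2$, we have $m^C\|h\|_{m\phi}\pm h\in\s F_m$.
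\item Let $q$ be a positive form of degree $j\ge2$. Suppose that $q-e^{-L'j}\tr^j$ is a positive form and that $q\le e^{L'j}\tr^j$ on positive semidefinite operators. Let $m\ge2M$. Let $W$ be psh of degree $jm$ on $\M$, with $e^{2W(\tau)}\le q(\alpha)^mq(\beta)^m$ whenever $\tau\prec(\alpha,\beta)$. Then
\begin{equation}
e^{C(j+m\ln j)}\|h\|_W\,q^m\pm h\in\s F_{jm},
\end{equation}
where $C$ may also depend on $L'$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dom}.
\end{proof}

The second lemma smooths the potentials in the real directions and separates the regions where they are negative.

\begin{lemma}[Regularization]\label{lem:reg}
Let $(u_1,u_2)$ be $\ve_2$-balanced. For $x=1,2$ there are
\begin{itemize}
\item a symmetric, locally bounded psh function $w_x$ on $\CC^N$;
\item a psh function $\hat w_x$ of degree one on $\M$;
\item a smooth $U_x:\RR^N\to[-L,1]$ whose derivatives up to order three are bounded by $\Lambda$;
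\item a set $S_x\subset\RR^N$, with $\Delta_x(z)=\dist(\re z,S_x)\in[0,\infty]$,
\end{itemize}
such that the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item If $J\in\s K$ and $J\ge e^{-L}I$, then $w_x(J)\le\max\{u_x(J),-L\}+C\delta$.
\item If $\tau\prec(\alpha,\beta)$, then $2\hat w_x(\tau)\le\hat w_x(\alpha)+\hat w_x(\beta)+\ve$. On nonzero positive semidefinite operators, $|\hat w_x-\ln\tr|\le C$. Also, $w_x\le\hat w_x\circ\Phi$ on $\s A$, and $|\hat w_x\circ\Phi-U_x|\le\ve$ on $\s K^{2\vr}$.
\item On $\s O$, $w_x(z)\ge U_x(\xi)-\frac12U_x''(\xi)[y,y]-\kappa|y|^2-\ve$.
\item We have $\Delta_1+\Delta_2\ge16\vr$, and $U_x=0$ where $\Delta_x\ge\vr$. On $\s O\cap\{\Delta_x\ge2\vr\}$, $\max\{0,w_1,w_2\}\le w_x+\kappa|y|^2+\ve$.
\item There are smooth symmetric $h_1,h_2\ge0$ with $h_1+h_2=1$, constant outside a ball of radius $C$, such that $|\db h_x|\le C/\ve_1$ and $w_x\ge-\ve$ on the support of $h_x$.
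\item There is a symmetric psh function $\psi$ on $\CC^N$ with $0\le\psi-\min\{w_1,w_2\}\le\ve(1+\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

The third lemma realizes each regularized potential by a positive polynomial.

\begin{lemma}[Realization]\label{lem:real}
In the setting of Lemma~\ref{lem:reg}, there are $n_1\le(1+4\delta)n$ and $Q_1,Q_2\in\s F_{n_1}$ with the following properties.
\begin{enumerate}[label=(Q\arabic*),leftmargin=3em]
\item On $\s O$, $|Q_x|\le e^{nw_x+V+C\ve n}$.
\item On $\s O\cap\{\Delta_x\ge2\vr\}$, $|Q_x-1|\le e^{-\eta k}$.
\item Let $W_x=\max\{\ln|Q_x|,nw_x\}+20V$. Every symmetric entire $h$ with $\|h\|_{W_x}<\infty$ satisfies $e^{C\ve n}\|h\|_{W_x}Q_x\pm h\in\s F_{n_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $k$ be the largest integer with $(1+10\delta)k^2\le n'$. If $C_0$ is large, Lemmas~\ref{lem:reg} and \ref{lem:real} apply. Write $x'=3-x$. We use $f\lesssim g$ to mean $|f|\le e^{C\ve n}g$, and $f\preceq g$ to mean $g-f\in\s F_{n'}$. By (R4), (Q1), and \eqref{eq:V},
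\begin{equation}\label{eq:flat}
1,\ Q_1,\ Q_2\lesssim e^{nw_x+2V}\qquad\text{on }\s O\cap\{\Delta_x\ge2\vr\}.
\end{equation}

\emph{Step 1: polynomial switches.} For each $j\le N$, measure $\lceil\kappa n\rceil$ copies of the Choi state $\tau/d_A$ with the POVM $\frac12(I\pm E_j/2)$. Form the unbiased empirical estimate of $z(\tau)$. For $S\subseteq\RR^N$, let $s_S$ be the probability that this estimate lies in $S$. It is the restriction of a positive form of degree $N\lceil\kappa n\rceil\le\delta n/20$, and $s_S+s_{S^c}=1$. Measurements contract the trace norm, so $|s_S|\le e^V$ on $\s A$.

Let $z\in\s O$. Each single-copy outcome probability has modulus at $z$ at most $1+C\nu$ times its value at the nearest point of $\s K$. If $\dist(\xi,S)\ge\vr$, Hoeffding's inequality therefore gives $|s_S(z)|\le2Ne^{-c\kappa\vr^2n+C\kappa\nu n}\le e^{-5\eta n}$.

Set $s_1=s_{\{\Delta_1\ge8\vr\}}$, $s_2=1-s_1$, and $s_x^\circ=s_{\{\Delta_x\ge4\vr\}}$. Since $\Delta_1+\Delta_2\ge16\vr$, the following have modulus at most $e^{-5\eta n}$ on $\s O$:
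\begin{equation}\label{eq:tiny}
s_x\ \text{ where }\Delta_x\le7\vr,\qquad s_x^\circ\ \text{ where }\Delta_x\le3\vr,\qquad1-s_x^\circ\ \text{ where }\Delta_x\ge5\vr .
\end{equation}
Choose smooth symmetric cutoffs with values in $[0,1]$ and gradients at most $C/\nu$, as follows.
\begin{itemize}
\item $\chi_0$ is supported in $\s O$ and equals one where $\dist(z,\s K)\le\nu/2$.
\item $\chi_x^\circ$ is supported in $\{\Delta_x>2\vr\}$ and equals one where $\Delta_x\ge3\vr$.
\item $\chi_x$ is supported in $\{\Delta_x>6\vr\}$ and equals one where $\Delta_x\ge7\vr$.
\end{itemize}

\emph{Step 2: two corrections.} Put
\begin{equation}
\tilde b_x=\chi_0\chi_x^\circ s_x^\circ(Q_x^{-1}-1),\qquad\tilde g_x=\chi_0\chi_xs_xQ_{x'} .
\end{equation}
By (Q2) and \eqref{eq:flat}, we have $|\tilde b_x|\le2e^{V-\eta k}$ and $\tilde g_x\lesssim e^{nw_x+3V}$. Only the cutoffs fail to be holomorphic, so
\begin{equation}
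\db\tilde b_x\lesssim e^{2V-5\eta n},\qquad\db\tilde g_x\lesssim e^{nw_x+4V-5\eta n}.
\end{equation}
Here we used \eqref{eq:V} on the support of $\db\chi_0$, and \eqref{eq:tiny} on the supports of $\db\chi_x^\circ$ and $\db\chi_x$. By (H), there are symmetric entire functions $b_x$ and $g_x$ with
\begin{equation}\label{eq:corr}
\|b_x-\tilde b_x\|_{2V}\le e^{-4\eta n},\qquad\|g_x-\tilde g_x\|_{nw_x+4V}\le e^{-4\eta n}.
\end{equation}
In particular, $\|b_x\|_{2V}\le Ce^{-\eta k}$ and $\|g_x\|_{W_x}\le e^{C\ve n}$. Put $\lambda=e^{-\eta n}$. Lemma~\ref{lem:dom}(a) and (Q3) give
\begin{equation}\label{eq:corrpos}
\tfrac12\pm b_x\in\s F_{\lceil\delta n\rceil},\qquad\tfrac14Q_x\pm\lambda g_x\in\s F_{n_1}.
\end{equation}

\emph{Step 3: exact normalization.} Define
\begin{align}
a_x&=\chi_xs_x+(1-\chi_{x'})s_{x'}+\lambda\bigl(\chi_{x'}s_{x'}^2Q_x-\chi_xs_x^2Q_{x'}\bigr),\label{eq:a}\\
\tilde t_x&=\chi_0a_x+(1-\chi_0)h_x .
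\end{align}
Then $a_1+a_2=1$ and $\tilde t_1+\tilde t_2=1$. Both $\chi_x$ and $1-\chi_{x'}$ are supported where $\Delta_x\ge6\vr$. Hence (Q1) and \eqref{eq:flat} give $a_x\lesssim e^{nw_x+4V}$ on $\s O$. By (R5), both $h_x$ and $\db h_x$ are $\lesssim e^{nw_x}$. It follows that
\begin{equation}\label{eq:dbar}
\db\tilde t_x=(1-\chi_0)\db h_x+(a_x-h_x)\db\chi_0+\chi_0\db a_x\lesssim e^{nw_x+5V-5\eta n}.
\end{equation}
Here the first two terms are bounded using \eqref{eq:V}. Every term of $\db a_x$ contains a factor $s_1\db\chi_1$ or $s_2\db\chi_2$, so the third term is bounded using \eqref{eq:flat} and \eqref{eq:tiny}.

Since $\db\tilde t_1=-\db\tilde t_2$, the bound \eqref{eq:dbar} holds with $w_x$ replaced by $\min\{w_1,w_2\}$, and therefore by $\psi$. By (H), there is a symmetric entire $t_1$ with $\|t_1-\tilde t_1\|_{n\psi+5V}\le e^{C\ve n-5\eta n}$. Put $t_2=1-t_1$.

For fixed $x$, write $f\approx g$ if $\|f-g\|_{W_x}\le Ce^{-4\eta n}$. By (R6), $n\psi+5V\le W_x+\ve n$. Together with \eqref{eq:V}, this gives, for both values of $x$,
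\begin{equation}\label{eq:tapprox}
t_x\approx\tilde t_x\approx\chi_0a_x .
\end{equation}

\emph{Step 4: exact positivity.} Consider the polynomial
\begin{equation}
f_x=s_x\bigl((1+b_x)Q_x-\lambda g_x\bigr)+\lambda s_{x'}^2Q_x .
\end{equation}
The identity $s_x+s_{x'}^2=\frac12(1+s_1^2+s_2^2)$ and \eqref{eq:corrpos} give
\begin{equation}\label{eq:order}
\tfrac\lambda2Q_x\preceq\tfrac14s_xQ_x+\lambda s_{x'}^2Q_x\preceq f_x\preceq2Q_x .
\end{equation}
All products of positive forms used here have degree at most $n'$. Next,
\begin{align}
f_x&\approx s_x\bigl((1+\tilde b_x)Q_x-\lambda\tilde g_x\bigr)+\lambda s_{x'}^2Q_x\label{eq:f1}\\
&\approx\chi_0\Bigl(s_x\bigl[\chi_x^\circ s_x^\circ+(1-\chi_x^\circ s_x^\circ)Q_x\bigr]-\lambda\chi_xs_x^2Q_{x'}+\lambda s_{x'}^2Q_x\Bigr)\label{eq:f2}\\
&\approx\chi_0\bigl(\chi_xs_x-\lambda\chi_xs_x^2Q_{x'}+\lambda s_{x'}^2Q_x\bigr)\label{eq:f3}\\
&\approx\chi_0a_x .\label{eq:f4}
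\end{align}
Here \eqref{eq:f1} follows from \eqref{eq:corr}. Eq.~\eqref{eq:f2} discards $(1-\chi_0)(s_x+\lambda s_{x'}^2)Q_x$, using \eqref{eq:V}. For \eqref{eq:f3}, there are two regions. Where $\Delta_x\le7\vr$, both $\chi_x$ and the square bracket are $\lesssim e^{nw_x+3V}$, and $s_x$ is small by \eqref{eq:tiny}. Where $\Delta_x\ge7\vr$, their difference is $\pm(1-s_x^\circ)(Q_x-1)$, which is small by \eqref{eq:flat} and \eqref{eq:tiny}. Eq.~\eqref{eq:f4} holds because $(1-\chi_{x'})s_{x'}$ is small by \eqref{eq:tiny} and is supported where \eqref{eq:flat} applies.

Combining this with \eqref{eq:tapprox}, we get $\|t_x-f_x\|_{W_x}\le e^{-3\eta n}$. By (Q3), $\pm(t_x-f_x)\preceq\lambda^2Q_x$. Then \eqref{eq:order} gives $0\preceq t_x\preceq3Q_x$, so $t_x\in\s F_{n'}$. Since $V=0$ on $\s K$, (Q1) gives $t_x(J)\le e^{n(w_x(J)+C\ve)}$. Eq.~\eqref{eq:lift} follows from (R1) and $(1-C\delta)n'\le n\le n'$.
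\end{proof}

\subsection{Exact error exponents for two channels}

\begin{theorem}[Exact Chernoff exponent and rate of convergence]\label{thm:main}
Let $\ch N_1$ and $\ch N_2$ be channels with $J_1,J_2\ge e^{-L}I$, where $L\ge1$. Under general strategies,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}-\frac1n\ln\Pe(n)=\Ct(\ch N_1,\ch N_2),
\end{equation}
and the supremum in \eqref{eq:def} is attained. With $C_0$ as in Theorem~\ref{thm:lift}, every $n\ge C_0^{C_0}$ satisfies
\begin{equation}\label{eq:rate}
\Bigl|-\frac1n\ln\Pe(n)-\Ct(\ch N_1,\ch N_2)\Bigr|\le C_0n^{-1/C_0}+\frac1n\ln\frac2{p_{\min}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $e_n=-\frac1n\ln\Pe(n)$ and $\delta=n^{-1/C_0}$. We have $J_x\ge e^{-L}J_0$. By monotonicity and \eqref{eq:bal} at $J_0$, every $\ve'$-balanced pair satisfies
\begin{equation}\label{eq:L}
\min_x(-u_x(J_x))\le L+\ve' .
\end{equation}
Apply Theorem~\ref{thm:lift} to an arbitrary balanced pair, with $n'=n$. Proposition~\ref{prop:poly} and \eqref{eq:L} give $e_n\ge\Ct-C_0\delta$.

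For the opposite inequality, take any strategy with $n$ slots and error probability $e^{-ne}$. Its potentials \eqref{eq:un} are $\frac{\ln2}n$-balanced, and $\frac{\ln2}n\le\delta^{C_0}$. By \eqref{eq:L},
\begin{equation}
\max\{u_x^{(n)}(J_x),-L\}\le-e+\frac1n\ln\frac2{p_{\min}},\qquad x=1,2 .
\end{equation}
Apply Theorem~\ref{thm:lift} to this pair and let $n'\to\infty$. By Proposition~\ref{prop:converse},
\begin{equation}
e-\frac1n\ln\frac2{p_{\min}}-C_0\delta\le\liminf_{n'\to\infty}e_{n'}\le\Ct .
\end{equation}
Optimizing over the strategy proves \eqref{eq:rate}, and hence \eqref{eq:main}. The pair constructed in the proof of Proposition~\ref{prop:converse} then attains the supremum.
\end{proof}

\begin{remark}[Approximation by an SDP]\label{rem:sdp}
A form of degree $n$ has at most $(n+1)^M$ coefficients. By the kernel criterion, its positivity is a linear matrix inequality of order at most $(n+1)^M$. The identity $t_1+t_2=1$ on $\s A$ is linear in the coefficients. Thus $\Pe(n)$ is the value of an SDP of size polynomial in $n$; such symmetry reductions are standard~\cite{FST}. For fixed $d_A$, $d_B$, and $L$, Eq.~\eqref{eq:rate} shows that an SDP of size polynomial in $1/\epsilon$ determines $\Ct(\ch N_1,\ch N_2)$ to within $\epsilon$. We have not optimized the degree of this polynomial.
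\end{remark}

\begin{remark}[Strict improvement]
Suppose the two channels discard their input and prepare positive definite states. A general strategy then acts as a measurement on the outputs. By Theorem~\ref{thm:main} and Refs.~\cite{Aud,NS}, $\Ct$ equals the quantum Chernoff divergence. For noncommuting states this is strictly below the barycentric bound~\cite{JMMW}, so the inequality in Proposition~\ref{prop:compare} can be strict.
\end{remark}

Call $(R_1,R_2)\in[0,\infty)^2$ \emph{achievable} if some sequence of general strategies satisfies $\liminf_n-\frac1n\ln\Tr[T_xJ_x^{\otimes n}]\ge R_x$ for $x=1,2$.

\begin{theorem}[Exact trade-off between the two exponents]\label{thm:region}
Let $J_1$ and $J_2$ be positive definite. Then $(R_1,R_2)$ is achievable if and only if some balanced pair satisfies $u_1(J_1)\le-R_1$ and $u_2(J_2)\le-R_2$.
\end{theorem}

\begin{proof}
For necessity, take the limit superior of \eqref{eq:un}, as in Proposition~\ref{prop:converse}. For sufficiency, choose $L\ge\max\{1,R_1,R_2\}$ with $J_1,J_2\ge e^{-L}I$, and apply Theorem~\ref{thm:lift} with $n'=n$ and $\delta=n^{-1/C_0}$.
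\end{proof}

\section{Conclusion}\label{sec:concl}

\subsection{Summary of results}

For two channels with positive definite Choi operators, conditions (P1)--(P3) and \eqref{eq:intro-bal} account for every constraint on the error exponents of general strategies. This gives a single-use formula for the Chernoff exponent, a polynomial convergence rate, and the full trade-off region. The barycentric bound uses these conditions only on positive operators. Imposing them on all complex Choi matrices closes the gap.

\subsection{Future directions}

Three restrictions remain. First, Proposition~\ref{prop:poly} symmetrizes over the slots, which does not preserve a fixed causal order. For adaptive and parallel strategies we therefore obtain only an upper bound. Second, (R1) needs positive definiteness, so singular channels are covered only by Proposition~\ref{prop:converse}. Third, Step~3 of the lifting argument uses $\db\tilde t_1=-\db\tilde t_2$ to reduce normalization to one scalar equation. With three or more hypotheses it becomes a system, and our argument does not determine that exclusion exponent, even for states.

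\appendices

\section{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

We prove (b) and then indicate the changes for (a). In this appendix, $\preceq$ is the positive semidefinite order on kernels, and $f\bar f$ is the kernel $f(F)\overline{f(G)}$. We identify a form $H$ with the kernel $H(FG^\dagger)$.

\emph{Extension.} The hypothesis bounds $W(\tau)$ by $jm\ln\|\tau\|_\infty$ plus a constant. Since $\|h\|_W<\infty$, the function $h$ is a polynomial of degree at most $jm$. Homogenize it to degree $jm$ on $\mathbb L=\operatorname{span}\s A$. In the coordinates $\tau=s(J_0+z)$, integration over $s$ gives $\int_{\s B\cap\mathbb L}|h|^2e^{-2W}\le C\|h\|_W^2$. By (OT), $h$ extends to a form $H$ with $\int_{\s B}|H|^2e^{-2W}\le C\|h\|_W^2$.

Let $\|F\|_2=\|G\|_2=\frac12$, $\alpha=FF^\dagger$, and $\beta=GG^\dagger$. Every $\tau$ within distance $a$ of $FG^\dagger$ satisfies $\tau\prec(\alpha+aI,\beta+aI)$. The polynomial $a\mapsto q(\alpha+aI)$ has nonnegative coefficients. For $a=e^{-Cj}$, this gives $q(\alpha+aI)\le q(\alpha)+a\,q(\alpha+I)\le2q(\alpha)$, and likewise for $\beta$. The mean-value inequality on the ball of radius $a$ yields
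\begin{equation}\label{eq:Hbound}
|H(FG^\dagger)|\le\vartheta\,q(FF^\dagger)^{m/2}q(GG^\dagger)^{m/2},\qquad\vartheta=e^{C(j+m)}\|h\|_W .
\end{equation}
By homogeneity, this holds for all $F$ and $G$. Replace $H(\tau)$ by $\frac12\bigl(H(\tau)+\overline{H(\tau^\dagger)}\bigr)$. This makes the kernel Hermitian and preserves both \eqref{eq:Hbound} and the restriction to $\s A$.

Let $(f_i)$ be an orthonormal basis of the forms of degree $jm$ for the squared norm $\int_{\s B}|f(F)|^2q(FF^\dagger)^{-m}dF$. It has at most $(jm+1)^M$ elements. By \eqref{eq:Hbound}, the matrix of $H$ in this basis has Hilbert--Schmidt norm at most $C\vartheta$. Hence
\begin{equation}\label{eq:Hberg}
\pm H\preceq C\vartheta\sum_if_i\bar f_i .
\end{equation}

\emph{Division.} Write $q=\sum_{l=1}^sg_l\bar g_l$ with forms $g_l$ of degree $j$ and $2\le s\le(j+1)^M$. Let $f$ be one of the $f_i$. Apply (S) $m-2M$ times and take homogeneous components. This gives
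\begin{equation}
f=\sum_{\boldsymbol l}g_{\boldsymbol l}f_{\boldsymbol l},\qquad\sum_{\boldsymbol l}\int_{\s B}|f_{\boldsymbol l}|^2|g|^{-4M}\le2^m .
\end{equation}
Here $\boldsymbol l$ ranges over words of length $m-2M$, $g_{\boldsymbol l}$ is the corresponding product of the $g_l$, and $f_{\boldsymbol l}$ has degree $2Mj$.

Since $|g|\le e^{Cj}$ on $\s B$, we have $\int_{\s B}|f_{\boldsymbol l}|^2\le e^{C(j+m)}$. The unweighted reproducing kernel in degree $2Mj$ is $\tr^{2Mj}$ times a factor at most $e^{Cj}$. Also, $\tr^j\preceq e^{L'j}q$. Therefore $f_{\boldsymbol l}\bar f_{\boldsymbol l}\preceq e^{C(j+m)}q^{2M}$. By the Cauchy--Schwarz inequality,
\begin{equation}
f\bar f\preceq s^m\sum_{\boldsymbol l}g_{\boldsymbol l}\bar g_{\boldsymbol l}\,f_{\boldsymbol l}\bar f_{\boldsymbol l}\preceq e^{C(j+m\ln j)}q^m .
\end{equation}
Inserting this into \eqref{eq:Hberg} and using the kernel criterion proves (b).

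For (a), run the extension step with $q=\tr$, $j=1$, $W=m\phi$, and $a=1/m$. Then \eqref{eq:Hbound} holds with $\vartheta=m^C\|h\|_{m\phi}$. By unitary invariance, $\sum_if_i\bar f_i$ equals $\tr^m$ times the number of basis elements divided by the volume of $\s B$. Thus \eqref{eq:Hberg} proves (a).\qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\subsection{Construction}

Replace $u_x(\tau)$ by $\max\{u_x(\tau),u_x(\tau^\dagger),\phi(\tau)-L\}$. The pair remains $\ve_2$-balanced, and its values on $\s K$ become $\max\{u_x,-L\}$.

Let $\hat u_x$ be the upper semicontinuous regularization of $u_x$ on $\M$. Let $u_x^*$ be that of $u_x|_{\s A}$, taken within $\s A$. Both are psh, by (P3) and Fatou's lemma. On $\s A$ we have $u_x\le u_x^*\le\hat u_x$, and $(u_1^*,u_2^*)$ satisfies \eqref{eq:bal} with slack $\ve_2$. Moreover,
\begin{equation}\label{eq:hatcs}
2\hat u_x(\tau)\le u_x(\alpha)+u_x(\beta)\qquad\text{if }\tau\prec(\alpha,\beta)\text{ and }\alpha,\beta>0 .
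\end{equation}
Indeed, for each $s>1$, every $\tau'$ near $\tau$ satisfies $\tau'\prec(s\alpha,s\beta)$.

Let $Z_0$ be the closed real ball of radius $\vr$. Let $Z$ be the sum of the closed real ball of radius $8\vr$ and the closed complex ball of radius $\ve_1$. Let $\theta$ be a fixed smooth probability density on $\RR^N$, rescaled to be supported in the interior of $Z_0$. Omitting the index $x$, define
\begin{align}
v^\circ(z)&=\sup_{\zeta\in Z}u^*\bigl((1-\delta)^2(z+\zeta)\bigr),&v(z)&=\sup_{\zeta\in Z_0}v^\circ(z+\zeta),\\
w^\circ(z)&=\int v^\circ(z+\zeta)\theta(\zeta)\,d\zeta,&w(z)&=\int v(z+\zeta)\theta(\zeta)\,d\zeta,
\end{align}
and
\begin{equation}
\hat w(\tau)=\int\sup_{\zeta'\in Z+Z_0}\hat u\Bigl(\Phi\bigl(\tau\dotplus(1-\delta)(\zeta+\zeta')\bigr)\Bigr)\theta(\zeta)\,d\zeta .
\end{equation}
The suprema are over compact sets, so all five functions are psh. The first four are symmetric, locally bounded, and at least $-L$. Also, $w^\circ\le v$. Finally, put
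\begin{equation}
O=\{v^\circ<-\ve_2\},\qquad S=O\cap\s K^{4\vr},\qquad U(\xi)=\int(v\mathbf 1_S)(\xi+\zeta)\theta(\zeta)\,d\zeta .
\end{equation}

\subsection{Proof of (R1) and (R2)}

The value $w(J)$ involves only points within $C\delta$ of $J$. Thus (R1) follows from \eqref{eq:pert} and \eqref{eq:hatcs}.

For real $\zeta$ with $|\zeta|\le20\vr$, the map $\tau\mapsto\Phi(\tau\dotplus\zeta)$ is completely positive and preserves $\s K$. It sends $\alpha\ge0$ to an operator at least $c\delta(\tr\alpha)I$. If $\tau\prec(\alpha,\beta)$ and $|\zeta''|\le\ve_1$, then $(\tr\tau)\zeta''\prec(\ve_1(\tr\alpha)I,\ve_1(\tr\beta)I)$. By \eqref{eq:hatcs}, the function $\hat w$ therefore satisfies the Cauchy--Schwarz inequality up to $C\ve_1/\delta\le\ve$.

The bound on $|\hat w-\ln\tr|$ follows from \eqref{eq:upper} and $\hat u\ge\phi-L$. On $\s A$ the map $\Phi$ is multiplication of $z$ by $1-\delta$, so $w\le\hat w\circ\Phi$.

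For $\xi\in\s K^{4\vr}$ and real $|\zeta|\le9\vr$, the point $(1-\delta)^2(\xi+\zeta)$ is a channel with Choi operator at least $c\delta I$. Hence \eqref{eq:pert}, \eqref{eq:hatcs}, and (P1) give
\begin{equation}\label{eq:vup}
v(\xi+iy)\le v(\xi)+\Lambda(|y|^2+\ve_1),\qquad v(\xi)\le\Lambda\ve_1 .
\end{equation}
The same bounds hold for $v^\circ$. The same argument gives $\hat w\circ\Phi\le w+\Lambda\ve_1$ on $\s K^{2\vr}$. Consequently,
\begin{equation}\label{eq:vflat}
|v|,\ |v^\circ|\le\Lambda\ve_1\qquad\text{on }\s K^{4\vr}\setminus S .
\end{equation}
On $\s K^{2\vr}$, it follows that $U-w$ and its real derivatives up to order two are bounded by $\Lambda\ve_1$. This proves (R2). The stated bounds on $U$ and its derivatives follow from its definition.

\subsection{Proof of (R3) and (R4)}

Fix a real unit vector $e$. For a smooth compactly supported $\omega$ on $\RR^N$, put $I_\omega(s)=\int\omega(\xi')v(\xi'+ise)\,d\xi'$. If $\omega\ge0$, then
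\begin{equation}\label{eq:ode}
I_\omega(s)-I_\omega(0)\ge-\int_0^s(s-s')\,I_{\partial_e^2\omega}(s')\,ds' .
\end{equation}
For smooth $v$, this holds because subharmonicity gives $I_\omega''\ge-I_{\partial_e^2\omega}$ and symmetry gives $I_\omega'(0)=0$. The general case follows by decreasing smooth psh approximation and dominated convergence.

Let $\xi\in\s K^{2\vr}$ and $0\le s\le\vr$. First take $\omega$ equal to one on $\xi+Z_0$ and supported in $\xi+2Z_0$. Then \eqref{eq:ode} gives $I_\omega(s)\ge I_\omega(0)-\Lambda s^2$. Together with the pointwise bound \eqref{eq:vup}, this implies
\begin{equation}
\int_{\xi+Z_0}|v(\xi'+ise)-v(\xi')|\,d\xi'\le\Lambda(s^2+\ve_1).
\end{equation}
Next take $\omega=\theta(\cdot-\xi)$. The last bound gives $|I_{\partial_e^2\omega}(s)-w''(\xi)[e,e]|\le\Lambda(s^2+\ve_1)$. Inserting this into \eqref{eq:ode}, we obtain
\begin{equation}\label{eq:wlow}
w(\xi+iy)\ge w(\xi)-\tfrac12w''(\xi)[y,y]-\Lambda(|y|^4+\ve_1),\qquad|y|\le\vr .
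\end{equation}
This proves (R3). The same argument proves \eqref{eq:wlow} for $w^\circ$.

The functions $u_1^*$ and $u_2^*$ are never both below $-\ve_2$. Hence
\begin{equation}\label{eq:sep}
(O_1+Z)\cap(O_2+Z)=\emptyset .
\end{equation}
This gives $\Delta_1+\Delta_2\ge16\vr$. By construction, $U_x=0$ where $\Delta_x\ge\vr$. Taking suprema in \eqref{eq:bal} gives
\begin{equation}\label{eq:vbal}
v_{x'}\le\max\{v_x,0\}+\ve_2 .
\end{equation}
Let $z\in\s O$ with $\Delta_x(z)\ge2\vr$, and let $\zeta\in Z_0$. By \eqref{eq:vflat}, the function $w_x^\circ$ and its real Hessian at $\xi+\zeta$ are bounded by $\Lambda\ve_1$. Then \eqref{eq:wlow} gives
\begin{equation}
v_x(z+\zeta)\ge w_x^\circ(z+\zeta)\ge-\Lambda(|y|^4+\ve_1).
\end{equation}
By \eqref{eq:vbal}, $\max\{0,v_{x'}\}\le v_x+\Lambda(|y|^4+\ve_1)$ at $z+\zeta$. Averaging over $\zeta$ proves (R4).

\subsection{Proof of (R5) and (R6)}

If $z\notin O_x$, then $v_x\ge-\ve_2$ on $z+Z_0$. By \eqref{eq:vbal},
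\begin{equation}\label{eq:off}
w_x\ge-\ve_2,\qquad w_{x'}\le w_x+2\ve_2\qquad\text{outside }O_x .
\end{equation}
The sets $O_x$ are invariant under conjugation. They lie in a ball of radius $C$, because $u_x\ge\phi-L$. By \eqref{eq:sep}, they are at least $2\ve_1$ apart.

Let $h_1$ be the indicator of $\{\dist(\cdot,O_1)>\ve_1\}$, mollified radially at radius $\ve_1/2$, and put $h_2=1-h_1$. The support of $h_x$ is disjoint from $O_x$. Its first and second derivatives are bounded by $C/\ve_1$ and $C/\ve_1^2$. This proves (R5).

Define
\begin{equation}
\psi_0(z)=\max\{w_x(z)-5\ve_2h_x(z):x\in\{1,2\},\ h_x(z)<1\}.
\end{equation}
By \eqref{eq:off}, $|\psi_0-\min\{w_1,w_2\}|\le5\ve_2$. Where both terms are present, $|w_1-w_2|\le2\ve_2$, so term $x$ never attains the maximum where $h_x>0.7$. Locally, then, $\psi_0$ is either one fixed term or the maximum of both.

The function $\ln(1+|z|^2)$ is uniformly strictly psh on the ball outside which the $h_x$ are constant. Therefore
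\begin{equation}
\psi=\psi_0+5\ve_2+C\ve_2\ve_1^{-2}\ln(1+|z|^2)
\end{equation}
is psh. Since $\ln(1+|z|^2)\le C(1+\phi)$, it satisfies (R6).\qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

We fix $x$ and omit it. A Bergman kernel has the required size at real points, but it may grow too fast in imaginary directions. We remove this excess by averaging its translates with positive multipliers.

\subsection{A Bergman kernel}

Give the forms of degree $k$ on $\M$ the squared norm $\int_{\s B}|f(F)|^2e^{-k\hat w(FF^\dagger)}dF$. Let $K(F,G)$ be the reproducing kernel. The identity $K(FX,G)=K(F,GX^\dagger)$ holds for unitary $X$ by invariance, and then for all $X$ by holomorphy. Hence $K(F,G)=P_0(FG^\dagger)$, where $P_0=K(\cdot,I)$ is a positive form.

Let $\alpha=GG^\dagger$ with $\|G\|_2=\frac12$. Apply (OT) to the line $\CC G$ and the weight $F\mapsto k\hat w(FG^\dagger)$. We obtain a form $f$ with $f(G)=1$ and $\int_{\s B}|f|^2e^{-2k\hat w(FG^\dagger)}\le Ce^{-2k\hat w(\alpha)}$. By (R2), the squared norm of $f$ is at most $Ce^{-k\hat w(\alpha)+k\ve}$. By homogeneity,
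\begin{equation}\label{eq:Plow}
P_0(\alpha)\ge e^{k(\hat w(\alpha)-C\ve)}\qquad\forall\,\alpha\ge0 .
\end{equation}
Suppose in addition that $\alpha\ge c\delta I$. Then $FF^\dagger\le(1+\Lambda/k)\alpha$ whenever $\|F-G\|_2\le1/k$. The mean-value inequality on this ball and (R2) give $P_0(\alpha)\le e^{k(\hat w(\alpha)+C\ve)}$.

Put $P=P_0\circ\Phi$. For real $|\zeta|\le\vr$, the form $\tau\mapsto P(\tau\dotplus\zeta)$ is positive. For $\xi\in\s K^{2\vr}$, Eqs.~\eqref{eq:pert} and \eqref{eq:cs} and (R2) give
\begin{equation}\label{eq:P}
P(\xi)\ge e^{k(U(\xi)-C\ve)},\qquad|P(\xi+iy)|\le e^{k(U(\xi)+\Lambda|y|^2+C\ve)} .
\end{equation}

\subsection{Averaging with positive multipliers}

Let $U^\sigma$ be the second-order Taylor polynomial of $U$ at $\sigma\in\RR^N$, and let $\square=[-\gamma,\gamma]^N$. For $|\sigma|\le d_A+1$ and $\zeta\in\square$, define
\begin{align}
R_\sigma(z)&=U^\sigma(z)-\kappa(z-\sigma)^2,\\
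\Pi_\sigma(z)&=P(z)\,e^{-k(U^\sigma(z)+\kappa(z-\sigma)^2)},\\
\Gamma_{\sigma,\zeta}(z)&=U^\sigma(z)-U^\sigma(z+\zeta)-\kappa(z-\sigma)^2-\kappa(z+\zeta-\sigma)^2 .
\end{align}
These satisfy
\begin{equation}\label{eq:factor}
P(z+\zeta)\,e^{k\Gamma_{\sigma,\zeta}(z)}=e^{kR_\sigma(z)}\,\Pi_\sigma(z+\zeta).
\end{equation}
Put $Y_\sigma=\int_\square\Pi_\sigma(\sigma+\zeta)\,d\zeta$ for $\sigma\in\s K^\vr$, and $Y_\sigma=1$ otherwise. Taylor's theorem gives $|U(\xi)-U^\sigma(\xi)|\le\frac\kappa2|\xi-\sigma|^2$ for $|\xi-\sigma|\le C\gamma$. With \eqref{eq:P}, this yields $|\ln Y_\sigma|\le C\ve k$.

The quadratic polynomial $\Gamma_{\sigma,\zeta}$ has real coefficients bounded by $C\kappa$. Extend it to a form of degree two on $\M$ using the linear forms $z_j$ and $\tr$. For a suitable $\kappa_0=C\kappa$, the form $\Gamma_{\sigma,\zeta}+\kappa_0\tr^2$ is positive. With $\ell=\lceil\delta k\rceil$, it follows that
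\begin{equation}
m_{\sigma,\zeta}=e^{-k\kappa_0}\sum_{j=0}^{\ell}\frac{k^j}{j!}\bigl(\Gamma_{\sigma,\zeta}+\kappa_0\tr^2\bigr)^j\tr^{2\ell-2j}
\end{equation}
is a positive form of degree $2\ell$. Suppose $\tr\tau=1$ and $|z(\tau)|\le d_A+1$. If the constant in $\kappa=c\delta$ is small enough, then
\begin{equation}\label{eq:trunc}
|\Gamma_{\sigma,\zeta}(\tau)|\le\frac\delta2,\qquad\bigl|m_{\sigma,\zeta}(\tau)-e^{k\Gamma_{\sigma,\zeta}(\tau)}\bigr|\le\sum_{j>\ell}\Bigl(\frac{C\kappa k}j\Bigr)^j\le e^{-\delta k}.
\end{equation}
Define a positive form of degree $k+2\ell$ by
\begin{equation}\label{eq:q}
q(\tau)=e^{-(L+1)k}(\tr\tau)^{k+2\ell}+\Bigl(\frac{\kappa k}\pi\Bigr)^{N/2}\int_{|\sigma|\le d_A+1}\frac1{Y_\sigma}\int_\square P(\tau\dotplus\zeta)\,m_{\sigma,\zeta}(\tau)\,d\zeta\,d\sigma .
\end{equation}

Let $\alpha\ge0$ with $\tr\alpha=1$. Then
\begin{equation}\label{eq:profile}
e^{k(\hat w(\Phi(\alpha))-C\ve)}\le q(\alpha)\le e^{Ck}.
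\end{equation}
The upper bound follows from $\Phi(\alpha\dotplus\zeta)\le CJ_0$, \eqref{eq:P}, and \eqref{eq:trunc}. For the lower bound, restrict the integrals to $|\zeta|\le1/k$ and $|\sigma-z(\alpha)|\le1/k$. There $m_{\sigma,\zeta}(\alpha)\ge e^{-\Lambda}$ and $\Phi(\alpha\dotplus\zeta)\ge(1-\Lambda/k)\Phi(\alpha)$, so \eqref{eq:Plow} applies.

\subsection{Expansion near the set of channels}

Put $\eta_0=\kappa\gamma^2/64$. We claim that, for $z\in\s O$,
\begin{equation}\label{eq:expand}
q(z)=\Bigl(\frac{\kappa k}\pi\Bigr)^{N/2}\int_{|\sigma-\xi|<\gamma/4}e^{kR_\sigma(z)}\,d\sigma+O\bigl(e^{k(U(\xi)-\eta_0)}\bigr).
\end{equation}
The first term of \eqref{eq:q} lies within this error, because $U\ge-L$. By \eqref{eq:P} and \eqref{eq:trunc}, so does the effect of replacing $m_{\sigma,\zeta}$ by $e^{k\Gamma_{\sigma,\zeta}}$.

Suppose $|\sigma-\xi|\ge\gamma/4$. The gradient of $U-U^\sigma$ at $\xi'$ has norm at most $\Lambda|\xi'-\sigma|^2$. Hence
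\begin{equation}
(U-U^\sigma)(\xi+\zeta)-(U-U^\sigma)(\xi)\le\tfrac\kappa2\bigl(|\xi-\sigma|^2+|\xi+\zeta-\sigma|^2\bigr).
\end{equation}
By \eqref{eq:P}, the modulus of \eqref{eq:factor} is at most $\exp\bigl(k(U(\xi)-\kappa\gamma^2/32+\Lambda\nu^2+C\ve)\bigr)$. These values of $\sigma$ contribute only to the error.

Suppose $|\sigma-\xi|<\gamma/4$, so that $\sigma\in\s K^\vr$. Consider the entire function $z'\mapsto\int_\square\Pi_\sigma(z'+\zeta)\,d\zeta$. Each of its partial derivatives is a difference of integrals over two opposite faces of $\square$. For $z'$ on the segment from $\sigma$ to $z$ and $\zeta$ on such a face, $|\re(z'+\zeta)-\sigma|\ge3\gamma/4$. There \eqref{eq:P} gives $|\Pi_\sigma(z'+\zeta)|\le e^{-\kappa\gamma^2k/4}$. Integrating along the segment yields
\begin{equation}
\frac1{Y_\sigma}\int_\square\Pi_\sigma(z+\zeta)\,d\zeta=1+O\bigl(e^{-\kappa\gamma^2k/8}\bigr).
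\end{equation}
For these $\sigma$, Taylor's theorem also gives
\begin{equation}\label{eq:R}
\re R_\sigma(z)\le U(\xi)-\tfrac12U''(\xi)[y,y]+2\kappa|y|^2\le U(\xi)+\Lambda\nu^2 .
\end{equation}
Together with \eqref{eq:factor}, this proves \eqref{eq:expand}.

\subsection{Taking a power}

Let $Q=(q\tr^\ell)^k$. Its degree is $n_1=k(k+3\ell)\le(1+4\delta)n$, and $Q=q^k$ on $\s A$.

Since $\Lambda\nu^2\le\eta_0$, Eqs.~\eqref{eq:expand} and \eqref{eq:R} and (R3) give $|q|\le e^{k(w+3\kappa|y|^2+C\ve)}$ on $\s O$. With \eqref{eq:V}, this proves (Q1).

If $\Delta(z)\ge2\vr$, then $U(\xi)=0$ and $U^\sigma=0$ throughout the integral in \eqref{eq:expand}. The normalized Gaussian integral over all of $\RR^N$ equals one, also for complex $z$, and the omitted tail is $O(e^{-\eta_0k})$. Thus $q(z)=1+O(e^{-\eta_0k})$, which proves (Q2).

Finally, consider the psh function of degree $n_1$ on $\M$ given by
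\begin{equation}
\widehat W=k\max\bigl\{\ln|q|,\ k\,\hat w\circ\Phi+2\ell\ln|\tr|\bigr\}+k\ell\phi-C\ve n .
\end{equation}
If $C$ is large, then \eqref{eq:cs}, (R2), and \eqref{eq:profile} give $e^{2\widehat W(\tau)}\le Q(\alpha)Q(\beta)$ whenever $\tau\prec(\alpha,\beta)$. By \eqref{eq:q} and \eqref{eq:profile}, Lemma~\ref{lem:dom}(b) applies to the form $q\tr^\ell$, with $j=k+3\ell$, $m=k$, and $L'=C$. The factor $e^{C(j+m\ln j)}$ is at most $e^{\ve n}$. On $\s A$ we have $\widehat W\ge W_x-C\ve n$, because $w\le\hat w\circ\Phi$ and $k\ell\phi\ge20V$. This proves (Q3).\qed

\begin{thebibliography}{99}

\bibitem{OCB} O.~Oreshkov, F.~Costa, and \v{C}.~Brukner, ``Quantum correlations with no causal order,'' \emph{Nature Communications}, vol.~3, p.~1092, 2012.

\bibitem{CDPV} G.~Chiribella, G.~M. D'Ariano, P.~Perinotti, and B.~Valiron, ``Quantum computations without definite causal structure,'' \emph{Physical Review A}, vol.~88, p.~022318, 2013.

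\bibitem{BMQ} J.~Bavaresco, M.~Murao, and M.~T. Quintino, ``Strict hierarchy between parallel, sequential, and indefinite-causal-order strategies for channel discrimination,'' \emph{Physical Review Letters}, vol.~127, p.~200504, 2021.

\bibitem{Aud} K.~M.~R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Physical Review Letters}, vol.~98, p.~160501, 2007.

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Annals of Statistics}, vol.~37, pp.~1040--1057, 2009.

\bibitem{Hay} M.~Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Transactions on Information Theory}, vol.~55, pp.~3807--3820, 2009.

\bibitem{SHW} F.~Salek, M.~Hayashi, and A.~Winter, ``Usefulness of adaptive strategies in asymptotic quantum channel discrimination,'' \emph{Physical Review A}, vol.~105, p.~022419, 2022.

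\bibitem{ZW} C.~Zhu and X.~Wang, ``Quantum channel Stein theorem beyond definite causal order,'' arXiv:2609.30268.

\bibitem{MNW} H.~K. Mishra, M.~Nussbaum, and M.~M. Wilde, ``On the optimal error exponents for classical and quantum antidistinguishability,'' \emph{Letters in Mathematical Physics}, vol.~114, p.~76, 2024.

\bibitem{JMMW} K.~Ji, H.~K. Mishra, M.~Mosonyi, and M.~M. Wilde, ``Barycentric bounds on the error exponents of quantum hypothesis exclusion,'' arXiv:2407.13728.

\bibitem{JMMW2} K.~Ji, H.~K. Mishra, M.~Mosonyi, and M.~M. Wilde, ``Converse bounds for quantum hypothesis exclusion: A divergence-radius approach,'' arXiv:2501.09712.

\bibitem{HW} Z.~Huang and M.~M. Wilde, ``Geometric R\'enyi divergence and RLD Fisher information under quantum processes without definite causal order,'' arXiv:2610.39217.

\bibitem{ES} A.~Eremenko and M.~Sodin, ``The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory,'' \emph{St.~Petersburg Mathematical Journal}, vol.~3, pp.~109--136, 1992.

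\bibitem{CD} D.~W. Catlin and J.~P. D'Angelo, ``An isometric imbedding theorem for holomorphic bundles,'' \emph{Mathematical Research Letters}, vol.~6, pp.~43--60, 1999.

\bibitem{BE} W.~Bergweiler and A.~Eremenko, ``Distribution of zeros of polynomials with positive coefficients,'' \emph{Annales Academiae Scientiarum Fennicae Mathematica}, vol.~40, pp.~375--383, 2015.

\bibitem{Dem} J.-P. Demailly, ``Regularization of closed positive currents and intersection theory,'' \emph{Journal of Algebraic Geometry}, vol.~1, pp.~361--409, 1992.

\bibitem{Ric} R.~Richberg, ``Stetige streng pseudokonvexe Funktionen,'' \emph{Mathematische Annalen}, vol.~175, pp.~257--286, 1968.

\bibitem{Roy} P.~Roy, ``Characterization of additive quantum R\'enyi divergences,'' arXiv:2612.50025.

\bibitem{Hor} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd~ed. North-Holland, 1990.

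\bibitem{OT} T.~Ohsawa and K.~Takegoshi, ``On the extension of $L^2$ holomorphic functions,'' \emph{Mathematische Zeitschrift}, vol.~195, pp.~197--204, 1987.

\bibitem{Sko} H.~Skoda, ``Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids,'' \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, vol.~5, pp.~545--579, 1972.

\bibitem{FF} K.~Fang and H.~Fawzi, ``Geometric R\'enyi divergence and its applications in quantum channel capacities,'' \emph{Communications in Mathematical Physics}, vol.~384, pp.~1615--1677, 2021.

\bibitem{FST} O.~Fawzi, A.~Shayeghi, and H.~Ta, ``A hierarchy of efficient bounds on quantum capacities exploiting symmetry,'' \emph{IEEE Transactions on Information Theory}, vol.~68, pp.~7346--7360, 2022.

\end{thebibliography}

\end{document}
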